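# Sharp limits on the choice of the section space in collocation methods based on generalized B-splines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Collocation is an inexpensive alternative to Galerkin discretization in isogeometric analysis [1]. Generalized B-splines (GB-splines) give it additional freedom, since the two highest monomials of the section space are replaced by functions $U,V$ subject only to a Chebyshev condition. The spectrum of the resulting matrices is described by symbols. These were studied for polynomial splines by Donatelli et al. [5], and for GB-splines by Roman [9], who defines the mass symbol $h_p$ and the stiffness symbol $f_p$ for every symmetric section space. His estimates concern hyperbolic and trigonometric sections, and two of them are left as conjectures.

In this paper we determine how much can be gained by choosing $U$ and $V$ freely, possibly depending on the degree $p$. We work in one dimension, with uniform knots, maximal smoothness and symmetric section spaces. We use the non-nested framework of [9], where every element carries a rescaled copy of the same section space. We obtain three sharp bounds.

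The first concerns the "numerical zero" of $f_p$ at $\pi$, which slows down standard iterative solvers. No section space removes it. For every $p\ge4$, the supremum of $f_p(\pi)/\max f_p$ over all section spaces equals the value of this ratio for polynomial splines of degree $p-2$. Conjectures 5.4 and 6.5 of [9] follow from this result and the monotonicity of $h_p$ that we prove with it.

The second concerns the largest relative eigenvalue error of the periodic problem, with eigenvalues matched by Fourier mode. No section space brings this error below a constant times $1/p$, and we find the best constant as $p\to\infty$. It is $c_0=0.5569\ldots$ for hyperbolic splines, the same as for polynomial ones. It is a number $c_1\in(0.18,0.28)$ for trigonometric splines, and a number $c_2\in(0.074,0.125]$ for arbitrary GB-splines. So neither classical family is optimal. The constant $c_2$ is approached by explicit hyperbolic sections with two different phases.

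The third is an order barrier for the same problem. Polynomial collocation approximates a fixed eigenvalue with order $2\lfloor p/2\rfloor$. For all sufficiently large $p$, the highest order attainable by GB-splines at the same collocation points is exactly $2\lfloor p/2\rfloor+4$. We do not compute the threshold on $p$.

The closest earlier works are those of Roman, Manni and Speleers [10] and of Cardinali et al. [3]. The former shows that the phase of non-nested trigonometric splines can improve the Galerkin approximation of the spectrum. The latter uses symbols to predict spectral errors for hyperbolic and trigonometric splines. For polynomial Galerkin methods, the ratio of the two symbols is analyzed in [6]. The order of collocation can also be raised by moving the points [7], whereas here the points stay fixed. We know of no earlier optimization over all section spaces. Our tools include Schoenberg's exponential Euler splines [11, 2] and an extremal problem which is a weighted form of Newman's construction for $|x|$ [8]. The order barrier is in the spirit of Dahlquist's [4], but it comes from the positivity of the GB-spline and not from a root condition.

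Section 2 parametrizes the section spaces. Section 3 introduces the symbols and treats the numerical zero. Sections 4 and 5 deal with the error on the whole spectrum and with the order barrier, and Section 6 draws some conclusions.

## 2 Cardinal GB-splines

Consider the section space $\langle 1,t,\dots,t^{p-2},U,V\rangle$ on $[0,1]$, with $U,V\in C^{p-1}$. We assume that every non-trivial element of $\langle U^{(p-1)},V^{(p-1)}\rangle$ has at most one zero in $[0,1]$. Let $\widetilde U,\widetilde V$ be the elements of this span with $\widetilde U(0)=\widetilde V(1)=1$ and $\widetilde U(1)=\widetilde V(0)=0$. The section space is *symmetric* if $\widetilde V(t)=\widetilde U(1-t)$.

The *profile* of a symmetric section space is the function $\rho$ which is proportional to $\widetilde U(|t|)$ on $[-1,1]$, vanishes elsewhere, and has integral one. Let $B_m$ be the $m$-fold convolution of the indicator of $(-\frac12,\frac12)$. By [9, Section 4.1], the centered cardinal GB-spline of degree $p$ is
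$$\psi_1=\rho,\qquad \psi_p=\rho*B_{p-1}\quad(p\ge2).$$

**Lemma 2.1.** *The profiles are exactly the even functions supported on $[-1,1]$ of the form*
$$\rho(\tfrac12\mp y)=\tfrac14\,w(y)\,(1\pm\tau(y)),\qquad 0\le y\le\tfrac12, \tag{1}$$
*where $w$ is continuous and positive with $\int_0^{1/2}w=1$, and $\tau$ is continuous and strictly increasing with $\tau(0)=0$, $\tau(\frac12)=1$.*

*Proof.* The only zero of $\widetilde U$ is $1$, so $\widetilde U>0$ on $[0,1)$. Given this, the Chebyshev condition says that $\widetilde V/\widetilde U$ is injective on $[0,1)$, hence strictly increasing. If $w,\tau$ are defined by (1), this ratio equals $(1-\tau)/(1+\tau)$ at $\frac12-y$, and its reciprocal at $\frac12+y$. This gives the stated conditions. Conversely, given $w$ and $\tau$, take for $U,V$ primitives of order $p-1$ of $\rho(t)$ and $\rho(1-t)$. ∎

In particular $\rho(t)>\rho(1-t)$ on $[0,\frac12)$. The Fourier transform of a profile is
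$$\widehat\rho(\xi)=\int\rho(t)\cos\xi t\,dt=\int_0^{1/2}w(y)\Big[\cos\tfrac\xi2\cos\xi y+\tau(y)\sin\tfrac\xi2\sin\xi y\Big]dy. \tag{2}$$

Polynomial splines have $\rho(t)=1-|t|$. Hyperbolic splines have $\rho\propto\sinh\alpha(1-|t|)$ with $\alpha>0$, and trigonometric splines have $\rho\propto\sin\alpha(1-|t|)$ with $0<\alpha<\pi$. In the last two cases [9, Section 5.1], respectively,
$$\widehat\rho(\xi)=\frac{\alpha^2}{\cosh\alpha-1}\,\frac{\cosh\alpha-\cos\xi}{\xi^2+\alpha^2},\qquad \widehat\rho(\xi)=\frac{\alpha^2}{1-\cos\alpha}\,\frac{\cos\alpha-\cos\xi}{\xi^2-\alpha^2}. \tag{3}$$

We will also use the *two-phase* sections
$$U^{(p-1)}=\cosh\beta(t-\tfrac12),\qquad V^{(p-1)}=\sinh\gamma(t-\tfrac12),\qquad 0<\beta\le\gamma .$$
For these,
$$w(y)=\frac{\beta\cosh\beta y}{\sinh(\beta/2)},\qquad \tau(y)=\frac{\cosh(\beta/2)}{\sinh(\gamma/2)}\,\frac{\sinh\gamma y}{\cosh\beta y},$$
and $\tau$ is strictly increasing because $\gamma\ge\beta$. Integration in (2) gives
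$$\widehat\rho(\xi)=\beta\cos\tfrac\xi2\,\frac{\beta\cos\frac\xi2+\xi\coth\frac\beta2\sin\frac\xi2}{\beta^2+\xi^2}+\beta\coth\tfrac\beta2\,\sin\tfrac\xi2\,\frac{\gamma\coth\frac\gamma2\sin\frac\xi2-\xi\cos\frac\xi2}{\gamma^2+\xi^2}. \tag{4}$$

## 3 Symbols

### 3.1 Definitions and equivalent forms

Following [9], we set
$$h_p^\rho(\theta)=\sum_{j\in\mathbb Z}\psi_p(j)e^{ij\theta}\quad(p\ge1),\qquad f_p^\rho(\theta)=-\sum_{j\in\mathbb Z}\psi_p''(j)e^{ij\theta}\quad(p\ge3).$$
These are even trigonometric polynomials. Since $\psi_p''$ is the centered second difference of $\psi_{p-2}$,
$$f_p^\rho(\theta)=(2-2\cos\theta)\,h_{p-2}^\rho(\theta). \tag{5}$$
We omit the superscript in the polynomial case, where (5) extends to $p=2$ with $h_0=1$. We write $M_f=\max f$, and recall from [5, Eq. (3.25)] that
$$f_p(\pi)/M_{f_p}\le2^{(5-p)/2},\qquad p\ge2. \tag{6}$$

From now on $m=p-1$. Put $\xi_k=\theta+2k\pi$ and $S(\xi)=\sin(\xi/2)/(\xi/2)$. For $p\ge5$, Poisson summation gives
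$$h_p^\rho(\theta)=\sum_{k\in\mathbb Z}\widehat\rho(\xi_k)S(\xi_k)^m,\qquad f_p^\rho(\theta)=\sum_{k\in\mathbb Z}\xi_k^2\,\widehat\rho(\xi_k)S(\xi_k)^m. \tag{7}$$
For the profiles in (3) we have $\widehat\rho=O(\xi^{-2})$, so the first formula holds for all $p\ge1$.

We also need the exponential Euler spline $Z_m(t)=\sum_jB_m(t-j)e^{ij\theta}$. It satisfies $Z_m(-t)=\overline{Z_m(t)}$ and $Z_m(1-t)=e^{i\theta}\overline{Z_m(t)}$. For $p\ge2$,
$$h_p^\rho(\theta)=2\int_0^1\rho(t)\operatorname{Re}Z_m(t)\,dt,\qquad Z_m(0)=h_{p-2}(\theta). \tag{8}$$

### 3.2 Bounds for $f_p^\rho$ and $h_p^\rho$

**Lemma 3.1.** *Let $m\ge1$, $\theta\in[0,\pi]$ and $s=\cos(\theta/2)$. The following hold on $[0,\frac12)$.*

1. *$Z_m=a_m+e^{i\theta/2}b_m$, where $a_m,b_m$ are polynomials in $s$ whose coefficients are non-negative functions of $t$.*
2. *For $\theta=\pi$, $Z_m$ is a positive non-increasing function $E_m$, and $E_{m+1}\le E_m$.*
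3. *$(\operatorname{Re}Z_m)/E_m$ is non-decreasing in $t$.*

*Proof.* We have $a_1=1$ and $b_1=0$. Split the integral $Z_{m+1}(t)=\int_{t-1/2}^{t+1/2}Z_m$ at $\frac12-t$, and use the two symmetries of $Z_m$. This yields
$$a_{m+1}(t)=2\int_0^{1/2-t}(a_m+sb_m),\qquad b_{m+1}(t)=2\int_{1/2-t}^{1/2}(sa_m+b_m),$$
which proves the first claim. For $s=0$ we get $b_m=0$ and $E_{m+1}(t)=2\int_0^{1/2-t}E_m$. The second claim follows by induction from $E_2=1-2t\le E_1=1$.

Write $R_m=\operatorname{Re}Z_m$. The third claim holds for $m=1,2$, since
$$R_1/E_1=1,\qquad R_2/E_2=1+\frac{t(1+\cos\theta)}{1-2t}.$$
Next, $R_{m+2}$ is even and $C^1$, and $R_{m+2}''=-(2-2\cos\theta)R_m$. Define
$$Kg(t)=\int_0^{1/2}\big(\tfrac12-\max(t,r)\big)g(r)\,dr .$$
Then
$$R_{m+2}=R_{m+2}(\tfrac12)+(2-2\cos\theta)KR_m,\qquad E_{m+2}=4KE_m,$$
where $R_{m+2}(\frac12)\ge0$ by the first claim. The function $1/E_{m+2}$ is non-decreasing. If $R_m/E_m$ is non-decreasing, then so is $KR_m/KE_m$, because
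$$(KR_m)'KE_m-(KE_m)'KR_m=\int_0^t\!\!\int_t^{1/2}(\tfrac12-r')\big[E_m(r)R_m(r')-R_m(r)E_m(r')\big]dr'dr\ge0 .$$
This completes the induction. ∎

**Theorem 3.2.** *For every profile $\rho$ and every $p\ge2$, the symbol $h_p^\rho$ is non-increasing on $[0,\pi]$, with $h_p^\rho(0)=1$ and $0<h_{p+1}^\rho(\pi)\le h_p^\rho(\pi)$. For every $p\ge4$,*
$$\sup_\rho\frac{f_p^\rho(\pi)}{M_{f_p^\rho}}=\frac{f_{p-2}(\pi)}{M_{f_{p-2}}}\le2^{(7-p)/2}.$$

*Proof.* By Lemma 3.1, $R_m=a_m+sb_m$ and $R_m(t)+R_m(1-t)=2s(sa_m+b_m)$ on $[0,\frac12)$. So (8) becomes
$$h_p^\rho(\theta)=2\int_0^{1/2}\Big[\big(\rho(t)-\rho(1-t)\big)R_m+2s\,\rho(1-t)(sa_m+b_m)\Big]dt. \tag{9}$$
This is a polynomial in $s$ with non-negative coefficients. Its constant term is
$$h_p^\rho(\pi)=2\int_0^{1/2}\big(\rho(t)-\rho(1-t)\big)E_m(t)\,dt>0 .$$
Since $E_{m+1}\le E_m$, and $Z_m\equiv1$ for $\theta=0$, the first assertion follows.

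Now drop the second term in (9), and use $R_m\ge E_m\,R_m(0)/E_m(0)$. By (8),
$$\frac{h_p^\rho(\theta)}{h_p^\rho(\pi)}\ge\frac{h_{p-2}(\theta)}{h_{p-2}(\pi)},\qquad p\ge2 .$$
Applying this in degree $p-2$ and using (5), we get $f_p^\rho(\theta)/f_p^\rho(\pi)\ge f_{p-2}(\theta)/f_{p-2}(\pi)$ for $p\ge4$. Maximizing over $\theta$ gives the upper bound for the supremum.

As $\alpha\to\infty$, hyperbolic profiles tend weakly to the unit mass at $0$. Then $\psi_{p-2}(j)\to B_{p-3}(j)$ for all $j$, so $f_p^\rho\to f_{p-2}$ uniformly. Hence the bound is sharp. The last inequality is (6). ∎

**Corollary 3.3.** *For every hyperbolic or trigonometric profile, every $p\ge1$ and every $\theta$,*
$$h_p^\rho(\theta)\ge\tfrac43\,\widehat\rho(\pi)\,(2/\pi)^{p-1}.$$

*Proof.* The symbol $h_1^\rho$ is constant, so by Theorem 3.2 it suffices to take $\theta=\pi$. By (7),
$$h_p^\rho(\pi)=2\Big(\frac2\pi\Big)^m\sum_{k\ge0}\frac{(-1)^{km}}{(2k+1)^m}\,\widehat\rho\big((2k+1)\pi\big).$$
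By (3), the numbers $\widehat\rho((2k+1)\pi)$ are positive and decreasing. The sum is therefore at least $\widehat\rho(\pi)$ for even $m$, and at least $\frac23\widehat\rho(\pi)$ for odd $m$. ∎

**Remark 3.4.** Together with (5), Corollary 3.3 proves [9, Conjecture 5.4], with an extra factor $\frac43$. Theorem 3.2 proves [9, Conjecture 6.5], uniformly in the phase and for all symmetric section spaces.

## 4 The error on the whole spectrum

Consider $-u''=\lambda u$ on $[0,1]$ with periodic boundary conditions. Take as a basis the periodizations of $\psi_p(nx-j)$, $j=0,\dots,n-1$. We collocate at their centers $j/n$, which are the Greville abscissae. The matrices are circulant, with symbols $n^2f_p^\rho$ and $h_p^\rho$.

For the Fourier mode $\theta=2\pi j/n$, $0<j\le n/2$, the exact eigenvalue is $n^2\theta^2$, and the discrete one is $n^2f_p^\rho(\theta)/h_p^\rho(\theta)$. For $p\ge4$ we therefore define
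$$\varepsilon_p^\rho(\theta)=\frac{f_p^\rho(\theta)}{\theta^2h_p^\rho(\theta)}-1,\qquad \mathcal E_p(\rho)=\sup_{0<\theta\le\pi}|\varepsilon_p^\rho(\theta)| .$$
The denominator is positive by Theorem 3.2. The number $\mathcal E_p(\rho)$ is the limit, as $n\to\infty$, of the largest relative error among the non-zero eigenvalues.

### 4.1 An extremal problem

Let $\mathcal Q_N$ be the set of non-zero polynomials of degree at most $N$ with non-negative coefficients. For $Q\in\mathcal Q_N$ and $u>0$, put
$$r_Q(u)=e^{-2u}\frac{Q(-u)}{Q(u)},\qquad \Phi_Q(u)=\frac{4u\,r_Q(u)}{1+r_Q(u)},\qquad c_N=\inf_{Q\in\mathcal Q_N}\|\Phi_Q\| ,$$
where $\|\cdot\|$ is the supremum norm on $(0,\infty)$. Note that $|r_Q(u)|\le e^{-2u}$.

**Lemma 4.1.** *For $N\le2$, the infimum is unchanged if all $N+1$ coefficients of $Q$ are required to be positive. Moreover,*
$$0.074<c_2\le\tfrac18,\qquad 0.18<c_1<0.28,\qquad c_0=\max_{u>0}\frac{4u}{e^{2u}+1}=0.5569\ldots$$

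*Proof.* We first reduce to $Q(0)>0$. The polynomial $u^2$ gives the same $\Phi_Q$ as the constant $1$. If $Q=uP$ with $P(0)>0$, let $Q_\eta=(u+\eta)P$ with small $\eta>0$. For $u\ge\eta$ we have $r_{Q_\eta}=\frac{u-\eta}{u+\eta}r_Q$, so $|\Phi_{Q_\eta}|\le|\Phi_Q|$. For $u<\eta$ we have $0\le\Phi_{Q_\eta}\le2\eta$.

Where $Q(0)>0$, the map $Q\mapsto\|\Phi_Q\|$ is continuous. Indeed, $\Phi_Q$ varies continuously on bounded intervals, and $|\Phi_Q|\le4u/(e^{2u}-1)$. This proves the first assertion.

For the upper bound on $c_2$, take $Q=(u+\frac14)(u+1)$.

- On $(0,\frac14]$ we have $0\le r_Q\le\frac{1/4-u}{1/4+u}$, so $0\le\Phi_Q\le8u(\frac14-u)\le\frac18$.
- On $[\frac14,1]$ we have $|r_Q|\le e^{-2u}/9$, so $|\Phi_Q|\le ue^{-2u}/2\le1/(4e)$.
- On $[1,\infty)$ we have $0\le\Phi_Q\le4(u-1)e^{-2u}\le2e^{-3}$.

For $c_1$, take $Q=u+\frac12$. On $(0,\frac12]$ we have $0\le\Phi_Q\le4u(\frac12-u)\le\frac14$. On $[\frac12,\infty)$ we have $|\Phi_Q|\le4(u-\frac12)e^{-2u}\le2e^{-2}$.

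The lower bounds follow from de la Vallée Poussin's alternation argument. For $P,Q\in\mathcal Q_N$, the difference $\Phi_Q-\Phi_P$ has the sign of $Q(-u)P(u)-Q(u)P(-u)$. This is an odd polynomial of degree at most $2N-1$, so it changes sign at most $N-1$ times on $(0,\infty)$. Hence, if $\Phi_P$ alternates in sign at $N+1$ points, then $c_N$ is at least the smallest of its moduli there.

For $P=u+0.517$, the values at $u=0.2,\ 1.1$ are $0.1828\ldots$ and $-0.1830\ldots$. For $P=u^2+0.96u+0.155$, the values at $u=0.08,\ 0.4,\ 1.35$ are $0.0743\ldots$, $-0.0742\ldots$ and $0.0745\ldots$. ∎

### 4.2 The best section spaces

Let $\mathcal R_0$, $\mathcal R_1$ and $\mathcal R_2$ be the sets of hyperbolic, trigonometric and arbitrary profiles, respectively.

**Lemma 4.2.** *Let $N\in\{0,1,2\}$ and $\rho_m\in\mathcal R_N$, where $m\to\infty$. Along a subsequence, there are $Q\in\mathcal Q_N$, a constant $\kappa>0$ and numbers $\lambda_m\ge\kappa m^{-2}$ such that*
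$$\lambda_m^{-1}\,\widehat\rho_m(\pi-\pi u/m)\to Q(u)\quad\text{locally uniformly for }u\in\mathbb R. \tag{10}$$

*Proof.* Uniformly over all profiles, $\widehat\rho(\pi-\pi x)=d_0+d_1x+d_2x^2+O(|x|^3)$, where
$$d_0=\int\rho\cos\pi t\,dt,\qquad d_1=\pi\int\rho\,t\sin\pi t\,dt,\qquad d_2=-\frac{\pi^2}2\int\rho\,t^2\cos\pi t\,dt .$$
Clearly $d_1>0$, and $d_0>0$ by (2). The function $(\frac14-t^2)\cos\pi t+t\sin\pi t$ is a sum of two non-negative terms without a common zero on $[-1,1]$. Let $\kappa>0$ be its minimum. Integrating against $\rho$ gives
$$\frac{d_0}4+\frac{d_1}\pi+\frac{2d_2}{\pi^2}\ge\kappa. \tag{11}$$

For $\rho=\rho_m$, set $\lambda_m=d_0+d_1/m+|d_2|/m^2$. Then $\lambda_m\ge\kappa m^{-2}$, so the cubic remainder is $o(\lambda_m)$. Along a subsequence, (10) holds with a non-zero $Q=q_0+q_1u+q_2u^2$, where $q_0,q_1\ge0$. If $q_2\neq0$, then $\lambda_m=O(m^{-2})$. Hence $d_0,d_1\to0$, and (11) forces $q_2>0$. Thus $Q\in\mathcal Q_2$.

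Trigonometric profiles extend continuously to $\alpha\in[0,\pi]$, with $d_1>0$ throughout. So $d_1$ is bounded below, and $q_2=0$. For hyperbolic profiles, (3) gives
$$d_0=\frac{\alpha^2\coth^2(\alpha/2)}{\pi^2+\alpha^2}\ge\frac4{\pi^2+4},$$
so $q_1=q_2=0$. ∎

**Lemma 4.3.** *Suppose that (10) holds with $Q\in\mathcal Q_2$ and $\lambda_m\ge\kappa m^{-2}$. Then $\liminf m\,\mathcal E_{m+1}(\rho_m)\ge\|\Phi_Q\|$. If $Q(0)>0$, then $m\,\mathcal E_{m+1}(\rho_m)\to\|\Phi_Q\|$.*

*Proof.* Write $\theta=\pi(1-x)$ with $0\le x<1$, and put $\zeta=\big(\frac{1-x}{1+x}\big)^m$. Divide (7) by $S(\theta)^m$ and isolate the terms $k=0,-1$. For $j\ge1$, both $|\xi_j|$ and $|\xi_{-j-1}|$ are at least $(2j+1)\theta$. Therefore, uniformly in $x$ and $\rho$,
$$\varepsilon_p^\rho(\theta)=\frac{4x(1-x)^{-2}\,\zeta\,\widehat\rho(\pi+\pi x)+O(3^{-m})}{\widehat\rho(\pi-\pi x)+\zeta\,\widehat\rho(\pi+\pi x)+O(3^{-m})}. \tag{12}$$
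Take $x=u/m$ and divide the numerator and the denominator by $\lambda_m$. We obtain $m\,\varepsilon_p^{\rho_m}(\theta)\to\Phi_Q(u)$ for each $u>0$, which proves the first claim. If $Q(0)>0$, the convergence is uniform on bounded intervals of $u$.

It remains to control large $u$. By (2),
$$\widehat\rho(\pi-\pi x)\ge\cos^2(\theta/2)\ge x^2 .$$
Since $|\widehat\rho\,''|\le1$ and $d_0,d_1>0$,
$$|\widehat\rho(\pi+\pi x)|\le d_0+d_1x+\tfrac{\pi^2}2x^2\le\widehat\rho(\pi-\pi x)+\pi^2x^2\le11\,\widehat\rho(\pi-\pi x).$$
For $u=mx\ge2$ we have $11\zeta\le11e^{-4}<\frac14$ and $\widehat\rho(\pi-\pi x)\ge4m^{-2}$. So, for large $m$, the denominator in (12) is at least $\frac12\widehat\rho(\pi-\pi x)$. Moreover, $(1-x)^{-2}\zeta\le e^{-2(m-2)x}\le e^{-u}$. Hence
$$m\,|\varepsilon_p^\rho(\theta)|\le88\,ue^{-u}+O(m^33^{-m}),\qquad 2\le u<m,$$
and the second claim follows. ∎

**Theorem 4.4.** *For $N=0,1,2$,*
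$$\lim_{p\to\infty}\ p\inf_{\rho\in\mathcal R_N}\mathcal E_p(\rho)=c_N .$$
*The same limit $c_0$ holds for polynomial splines, and the limit $c_2$ is unchanged if only two-phase sections are allowed. Moreover, there is an absolute constant $c>0$ such that $\mathcal E_p(\rho)\ge c/p$ for all $p\ge4$ and all profiles.*

*Proof.* Lemmas 4.2 and 4.3 show that the lower limit is at least $c_N$. For the upper limit, by Lemmas 4.1 and 4.3 it suffices to realize in (10) every monic $Q$ of degree $N$ with positive coefficients.

For $Q=1$, take a fixed hyperbolic profile or the polynomial one.

For $Q=u+q_0$, take the trigonometric profile with $\alpha=\pi(1-q_0/m)$. By (3),
$$\widehat\rho(\pi-\pi u/m)=\frac{\pi^2}{8m}\big(u+q_0+o(1)\big).$$

For $Q=u^2+q_1u+q_0$, take the two-phase profile with
$$\beta=\frac{2m}{q_1},\qquad\gamma=\frac{4m^2\beta}{\pi^2q_0},$$
which is admissible for large $m$. By (4), locally uniformly in $u$,
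$$\widehat\rho(\pi-\pi u/m)=\frac{\pi u}{2m}\Big(\frac{\pi u}{2m}+\frac\pi\beta\Big)+\frac\beta\gamma+o(m^{-2})=\frac{\pi^2}{4m^2}\big(Q(u)+o(1)\big).$$

For the last assertion, it remains to see that $\inf_\rho\mathcal E_p(\rho)>0$ for each fixed $p\ge4$. The coefficients of $h_p^\rho$ and $f_p^\rho$ are bounded independently of $\rho$. If the infimum were zero, we would obtain in the limit trigonometric polynomials with $f=\theta^2h$ on $[0,\pi]$, $f(0)=0$ and $h(0)=1$. The identity would extend to $\mathbb R$, and it fails at $\theta=2\pi$. ∎

**Remark 4.5.** For large $p$, the best section space reduces the polynomial error by a factor between $4.4$ and $7.6$. Numerical evaluation of the two test functions $\Phi_P$ in Lemma 4.1 suggests $c_1\approx0.183$ and $c_2\approx0.075$. Only the enclosures in that lemma are proved.

## 5 The order barrier

Let $p\ge5$, and let $\operatorname{ord}_p(\rho)$ be the order of the zero of $\varepsilon_p^\rho$ at $\theta=0$. This even integer is the order, in $1/n$, with which each fixed non-zero eigenvalue converges.

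Put $\theta=2\pi z$. Pairing the terms $\pm k$ in (7) gives
$$f_p^\rho-\theta^2h_p^\rho=4\pi^2\Big(-\frac{\sin\pi z}\pi\Big)^m\big[G(z)+(-1)^mG(-z)\big],$$
where
$$G(z)=\sum_{k\ge1}(-1)^{(k-1)m}\,\widehat\rho\big(2\pi(k+z)\big)\frac{k(k+2z)}{(k+z)^m}=\sum_{j\ge0}G_jz^j,\qquad|z|<1 .$$
Let $\delta\in\{0,1\}$ be the parity of $m$, so that $m+\delta=2\lfloor p/2\rfloor$. For $r\ge1$,
$$\operatorname{ord}_p(\rho)\ge2\lfloor p/2\rfloor+2r-2\iff G_\delta=G_{\delta+2}=\dots=G_{\delta+2r-2}=0. \tag{13}$$
For polynomial splines $\widehat\rho=S^2$, so $G_0=G_1=0$, while
$$G_2=\sum_{k\ge1}(-1)^{(k-1)m}k^{-m},\qquad G_3=-m\sum_{k\ge1}(-1)^{(k-1)m}k^{-m-1}$$
are non-zero. Their order is thus $2\lfloor p/2\rfloor$.

Write $\widehat\rho(2\pi+2\pi z)=\sum_l\mu_lz^l$. With $X=2\pi t$, and $\langle\cdot\rangle$ denoting integration against $\rho(t)\,dt$,
$$\mu_0=\langle\cos X\rangle,\quad\mu_1=-\langle X\sin X\rangle,\quad\mu_2=-\tfrac12\langle X^2\cos X\rangle,\quad\mu_3=\tfrac16\langle X^3\sin X\rangle,\quad\mu_4=\tfrac1{24}\langle X^4\cos X\rangle .$$
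Let $v_l=\mu_l/(-m)^l$, so that $v_l=O(m^{-l})$ uniformly in $\rho$. Let $(j)_l=j(j-1)\cdots(j-l+1)$.

**Lemma 5.1.** *For $0\le j\le7$,*
$$\frac{j!}{(-m)^j}\,G_j=\sum_{l=0}^j(j)_l\,(1+\eta_{j,l})\,v_l+T_j(\rho).$$
*Here the numbers $\eta_{j,l}=O(1/m)$ do not depend on $\rho$, and the $T_j$ are linear functionals of norm $O((2/3)^m)$ on the even functions in $L_1[-1,1]$.*

*Proof.* The coefficient of $z^i$ in $(1+2z)(1+z)^{-m}$ is $\frac{(-m)^i}{i!}(1+O(1/m))$. Hence the term $k=1$ of $G$ gives the displayed sum. On $|z|=\frac12$, the other terms are bounded in total by
$$e^\pi\|\rho\|_1\sum_{k\ge2}k(k+1)(k-\tfrac12)^{-m}.$$
Cauchy's estimate concludes the proof. ∎

**Theorem 5.2.** *There is $p_0$ such that, for every $p\ge p_0$,*
$$\max_\rho\ \operatorname{ord}_p(\rho)=2\lfloor p/2\rfloor+4 ,$$
*where the maximum is taken over all profiles.*

*Proof.* We first prove the upper bound. Suppose that it fails for a sequence of profiles with $m\to\infty$. We may assume that $\delta$ is fixed. By (13), $G_j=0$ for all $j$ in $J=\{\delta,\delta+2,\delta+4,\delta+6\}$.

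The matrix $[(j)_l]_{j\in J,\,0\le l\le3}$ is invertible, since the $(j)_l$ form a basis of the cubic polynomials in $j$. Lemma 5.1 therefore gives $v_0,\dots,v_3=O(m^{-4})$. Using the lemma once more, we get
$$\sum_{l=0}^4(j)_l\,v_l=O(m^{-5}),\qquad j\in J .$$
Subtract $v_4\prod_{i\in J}(j-i)$ from the left-hand side. The result is a cubic polynomial in $j$ which is $O(m^{-5})$ at four fixed points. Its leading coefficient, $v_3+(6+4\delta)v_4$, is then $O(m^{-5})$. In terms of the $\mu_l$, we have shown that
$$\mu_0,\mu_1,\mu_2=O(m^{-2}),\qquad\mu_3=\frac{6+4\delta}m\,\mu_4+O(m^{-2}).$$

The function $X(\pi^2-X^2)\sin X$ is non-negative on $[-2\pi,2\pi]$. Hence
$$0\le\big\langle X(\pi^2-X^2)\sin X\big\rangle=-\pi^2\mu_1-6\mu_3=-\frac{6(6+4\delta)}m\,\mu_4+O(m^{-2}). \tag{14}$$
In particular, $\limsup\mu_4\le0$.

The right-hand side of (14) tends to zero. So, along a subsequence, the distribution of $|X|$ converges weakly to a probability measure with masses $\omega_0,\omega_1,\omega_2$ at $0,\pi,2\pi$. Since $\mu_0,\mu_2\to0$,
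$$\omega_0-\omega_1+\omega_2=0,\qquad-\omega_1+4\omega_2=0,\qquad\omega_0+\omega_1+\omega_2=1 .$$
Thus $\omega_1=\frac12$ and $\omega_2=\frac18$. It follows that $\mu_4\to\pi^4(-\frac12+2)/24=\pi^4/16>0$, a contradiction.

We now construct a profile attaining the bound. By (13), we need $G_j=0$ for $j=\delta,\delta+2,\delta+4$. For large $m$, Lemma 5.1 allows us to solve these three equations for $v_0,v_1,v_2$. They are then equivalent to
$$(\mu_0,\mu_1,\mu_2)=L_m(\rho), \tag{15}$$
where $L_m$ is a linear map from the even functions in $L_1[-1,1]$ to $\mathbb R^3$, of norm $O(1/m)$. By (1), $(\mu_0,\mu_1,\mu_2)=\int_0^{1/2}w\,\mathbf k_\tau\,dy$, with
$$\mathbf k_\tau(y)=\Big(-\cos2\pi y,\ \ \pi(2y-\tau)\sin2\pi y,\ \ 2\pi^2\big(y^2-\tau y+\tfrac14\big)\cos2\pi y\Big).$$

For the constant function $\tau\equiv\frac12$, this vector becomes
$$\mathbf k(y)=\Big(-\cos2\pi y,\ \ 2\pi(y-\tfrac14)\sin2\pi y,\ \ 2\pi^2\big((y-\tfrac14)^2+\tfrac3{16}\big)\cos2\pi y\Big).$$
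Its components are linearly independent and odd about $y=\frac14$. So they have integral zero on $[0,\frac12]$, and their Gram matrix $\Gamma$ is invertible.

Choose $\tau$ as in Lemma 2.1 with $\eta=\|\tau-\frac12\|_{L_1}$ small. Put $w=2+\mathbf a\cdot\mathbf k$ with $\mathbf a\in\mathbb R^3$, so that $\int_0^{1/2}w=1$. Then (15) is a linear system
$$(\Gamma+\Delta)\,\mathbf a=\mathbf b,\qquad\|\Delta\|+\|\mathbf b\|\le C(\eta+1/m),$$
with an absolute constant $C$. If $\eta$ and $1/m$ are small enough, it has a solution so small that $w>0$. By Lemma 2.1, the pair $(w,\tau)$ defines the required profile. ∎

Half of this gain is available in every odd degree from five onwards.

**Proposition 5.3.** *For every odd $p\ge5$, there is a profile with $\operatorname{ord}_p(\rho)\ge p+1$.*

*Proof.* Let $\nu$ be an even, continuous, positive probability density on $[-\frac12,\frac12]$. Then $\rho=B_1*\nu$ is the profile with $w=2$ and $\tau(y)=2\int_0^y\nu$. Since $\widehat\rho=S\widehat\nu$, we get $G_0=0$ and
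$$G_2=\sum_{k\ge1}(-1)^k\Big[2\pi k^{2-p}\,\widehat\nu\,'(2\pi k)-(p-2)k^{1-p}\,\widehat\nu(2\pi k)\Big].$$
As $\nu$ concentrates at $0$, this tends to $(p-2)\sum(-1)^{k-1}k^{1-p}>0$. As $\nu$ concentrates at $\pm\frac12$, it tends to $-(p-2)\sum k^{1-p}<0$. A convex combination of two densities therefore has $G_2=0$, and (13) applies. ∎

**Remark 5.4.** These orders refer to the eigenvalues. They do not imply the same order for the $L_2$ error of a collocation solution, which is limited by the approximation power of the spline space.

## 6 Conclusions

We have optimized the collocation symbols of [9] over all symmetric section spaces on uniform knots. For $p\ge4$, the numerical zero at $\pi$ can at best be made as mild as for polynomial splines of two degrees less. For the periodic problem, the largest eigenvalue error cannot decay faster than $1/p$, and its best constant is out of reach of the hyperbolic and trigonometric families. For large $p$, the order of eigenvalue convergence can be raised by four, and no further.

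Some questions remain. The proof of Theorem 5.2 gives no value for $p_0$, and we do not know whether its upper bound holds in every degree. We have also not treated open knot vectors in Sections 4 and 5, where boundary outliers would have to be taken into account.

## References

[1] F. Auricchio, L. Beirão da Veiga, T.J.R. Hughes, A. Reali, G. Sangalli. Isogeometric collocation methods. *Math. Models Methods Appl. Sci.* 20 (2010), 2075–2107.

[2] C. de Boor. On the cardinal spline interpolant to $e^{iut}$. *SIAM J. Math. Anal.* 7 (1976), 930–941.

[3] M.L. Cardinali, C. Garoni, C. Manni, H. Speleers. Isogeometric discretizations with generalized B-splines: symbol-based spectral analysis. *Appl. Numer. Math.* 166 (2021), 288–312.

[4] G. Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. *Math. Scand.* 4 (1956), 33–53.

[5] M. Donatelli, C. Garoni, C. Manni, S. Serra-Capizzano, H. Speleers. Spectral analysis and spectral symbol of matrices in isogeometric collocation methods. *Math. Comp.* 85 (2016), 1639–1680.

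[6] S.-E. Ekström, I. Furci, C. Garoni, C. Manni, S. Serra-Capizzano, H. Speleers. Are the eigenvalues of the B-spline isogeometric analysis approximation of $-\Delta u=\lambda u$ known in almost closed form? *Numer. Linear Algebra Appl.* 25 (2018), e2198.

[7] M. Montardini, G. Sangalli, L. Tamellini. Optimal-order isogeometric collocation at Galerkin superconvergent points. *Comput. Methods Appl. Mech. Engrg.* 316 (2017), 741–757.

[8] D.J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11 (1964), 11–14.

[9] F. Roman. Spectral analysis of matrices in collocation methods based on generalized B-splines with high smoothness. arXiv:1711.10917 (2017).

[10] F. Roman, C. Manni, H. Speleers. Spectral analysis of matrices in Galerkin methods based on generalized B-splines with high smoothness. *Numer. Math.* 135 (2017), 169–216.

[11] I.J. Schoenberg. *Cardinal Spline Interpolation*. SIAM, Philadelphia, 1973.
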